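# Program Games with Public Code and Private Information: A No-Signaling Folk Theorem from Obfuscation

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents who can read each other's programs can make conditional commitments. If they can also disclose information conditionally, they can remove inefficiencies due to private information. But anyone who can read a program can run it, so it is unclear how much of this survives without a trusted environment. We study the one-shot game in which each player publishes a program, keeps its input private, and can certify statements about that input. For any fixed finite Bayesian game and polynomial-time players, we characterize the limits of approximate equilibrium outcomes. They are the outcomes generated by unconditional public disclosure followed by a *no-signaling* correlation, subject to explicit incentive and punishment constraints. Necessity needs no computational assumption, and yields a game in which no cryptography recovers the efficiency of conditional disclosure in this one-shot setting. Sufficiency assumes subexponential security of indistinguishability obfuscation and three other standard primitives. Under the same assumptions, we show that any fixed number of parties can realize any finite rational no-signaling correlation with one round of simultaneous messages that hide their inputs, with no trusted setup.

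## 1 Introduction

Can an agent show its source code to a rival and still keep a secret? In the program games of Tennenholtz (2004), players delegate their decisions to programs that read one another, and every feasible and individually rational payoff becomes an equilibrium payoff. DiGiovanni and Clifton (2023) extend this to private information. Their commitment devices disclose a player's type only to counterparts who have made the right commitment. The resulting equilibria can be ex post efficient even when incentive compatibility would rule this out.

As those authors observe, sharing a program may give away the information that it was meant to guard. They suggest two remedies. One is a secure box in which programs inspect each other, perhaps built with cryptography. The other is a modular design that exposes the strategy while hiding the private information. The first requires a trusted environment or further interaction. The second keeps the defining feature of a program game, which is that players publish once and their programs then act.

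We determine what the second approach can achieve. The difficulty is that a deviator can simulate an honest counterpart in private, see what the published programs would have told it to do, and then do something else. Encryption does not prevent this. It does allow players' actions to depend *jointly* on their types, provided that no group's actions depend on the others' types. This is the no-signaling condition, and it turns out to be the exact limit of what encryption adds. Our contributions are the following.

1. We prove a folk theorem for fixed finite Bayesian games played by polynomial-time public programs with private, certifiable inputs. An outcome is a limit of approximate equilibrium outcomes exactly when it can be approximated by a scheme in which players first disclose public signals and then follow no-signaling policies, both on path and in punishments, with approximate incentive constraints. Sufficiency (Theorem 1) uses the cryptographic Assumption 1. Necessity (Theorem 2) is unconditional. The theorem covers any number of players, mixed strategies, and both verifiable and unverifiable types.

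2. Under Assumption 1, we realize every rational no-signaling correlation on finite alphabets, among any fixed number of parties, by one round of input-hiding messages (Theorem 3). Dwork et al. (2004) asked whether such "spooky" correlations can arise under encryption. Dodis et al. (2016) constructed them for two parties and, for more parties, for additive sharings of a function. We know of no earlier construction for general correlations among three or more parties.

Two examples show that both restrictions on the players matter. In one game, conditional disclosure is efficient, but every outcome attainable by public programs is Pareto-dominated with probability at least one half. In another, public programs achieve the welfare-maximizing outcome under Assumption 1, and computationally unbounded players cannot.

## 2 Related Work

**Commitment games and program equilibrium.** Kalai et al. (2010) prove a folk theorem for abstract commitment devices. Forges (2013) treats Bayesian games, with devices that can act on confidential type reports. DiGiovanni and Clifton (2023) add conditional verifiable disclosure and drop Forges' incentive compatibility constraint. The closest characterization to ours is that of Peters and Szentes (2012), whose contracts are public. They characterize pure-strategy equilibria without computational bounds, and find fewer outcomes than a mediator could implement. Further rounds of communication can close that gap (Peters and Troncoso-Valverde 2013). Work on robust and partially transparent programs (Oesterheld 2019; Cooper, Oesterheld, and Conitzer 2025; Duclaux et al. 2026) concerns base games of complete information.

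**No-signaling and cryptography.** No-signaling correlations (Popescu and Rohrlich 1994) appear in game theory as belief-invariant devices supplied by a mediator (Forges 2006; Auletta et al. 2016). Dodis, Halevi, and Rabin (2000) replace a mediator by an interactive cryptographic protocol. Dwork et al. (2004) observed that secure encryption forbids signaling. Theorem 2 extends this observation to programs that may reveal arbitrary partial information. It uses a potential argument in the style of computational regularity lemmas (Trevisan, Tulsiani, and Vadhan 2009; Jetchev and Pietrzak 2014).

The constructions of Dodis et al. (2016) allow long inputs, whereas our alphabets are fixed. Theorem 3 does not follow from combining their correlations as black boxes. Additive sharings can be built from two-party no-signaling devices (Barrett and Pironio 2005), and such devices cannot approximate all three-party correlations (Coiteux-Roy, Wolfe, and Renou 2021). We credit the ingredients of our construction in Section 5.

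## 3 Preliminaries: Games of Incomplete Information and No-Signaling

### 3.1 Definitions

Fix a Bayesian game $G$ with $n\ge2$ players, finite type sets $T_i$, finite action sets $A_i$, and payoffs $u_i(t,a)$. The common prior $q$ gives each type positive probability. A *policy* is a map $\mu:T\to\Delta(A)$, and payoffs extend to lotteries by expectation. The interim payoff of $\mu$ is
$$x_i^\mu(t_i)=\mathbb E_{t_{-i}\sim q(\cdot|t_i)}\,u_i(t,\mu(t)).$$
We write $\|\cdot\|$ for the $\ell_1$ norm. The distance between two policies is $\max_t\|\mu(t)-\mu'(t)\|$.

Type $t_i$ can present itself as any *report* in a set $R_i(t_i)\subseteq T_i$. We assume that $t_i\in R_i(t_i)$, and that $r\in R_i(t_i)$ implies $R_i(r)\subseteq R_i(t_i)$ (Green and Laffont 1986). Types are *verifiable* if $R_i(t_i)=\{t_i\}$, and *unverifiable* if $R_i(t_i)=T_i$.

**Definition 1.** A policy $\nu$ is **no-signaling** if, for each $i$, the marginal $\sum_{a_i}\nu(a|t)$ does not depend on $t_i$.

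Summing out the actions of any group then removes the dependence on that group's types. The no-signaling policies form a polytope with rational vertices. The same definition applies to policies of the players other than $j$.

**Definition 2.** A **scheme** consists of:

- a finite signal set $S_i$ and a disclosure rule $\sigma_i:T_i\to\Delta(S_i)$ for each $i$;
- a no-signaling policy $\nu^s$ for each $s\in S=\prod_iS_i$;
- a no-signaling punishment $\tau_j^{s_{-j}}:T_{-j}\to\Delta(A_{-j})$ for each $j$ and $s_{-j}$.

Its outcome is $\mu(t)=\sum_s\sigma(s|t)\nu^s(t)$, where $\sigma(s|t)=\prod_i\sigma_i(s_i|t_i)$.

**Definition 3.** A scheme with outcome $\mu$ is **$\epsilon$-enforceable** if two conditions hold for every $j$ and $t_j$. Expectations are over $t_{-j}\sim q(\cdot|t_j)$ and $s_{-j}\sim\sigma_{-j}(\cdot|t_{-j})$.

- For every $r\in R_j(t_j)$ and every $s_j$ with $\sigma_j(s_j|r)>0$,
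$$\mathbb E\,u_j\big(t,\nu^{s}(r,t_{-j})\big)\le x_j^\mu(t_j)+\epsilon.\tag{IC}$$
- For every $\alpha:S_{-j}\to A_j$,
$$\mathbb E\,u_j\big(t,(\alpha(s_{-j}),\tau_j^{s_{-j}}(t_{-j}))\big)\le x_j^\mu(t_j)+\epsilon.\tag{IR}$$

A policy is **enforceable** if, for every $\epsilon>0$, it is within $\epsilon$ of the outcome of an $\epsilon$-enforceable scheme.

The folk theorem of DiGiovanni and Clifton requires only *interim individual rationality*, which is (IR) with no signals and with unrestricted punishments. In a scheme, any information that is needed beyond what no-signaling allows must be disclosed, and a deviator gets to use it.

### 3.2 Inefficiency: Motivating examples

Types are verifiable in both examples. Appendix A proves the claims made about them.

**Example 1 (Defense or raid).** Country 2 has a weak point at one of two equally likely sites, and takes no action. Country 1 can stay out, defend a site, or raid a site.

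| Action of country 1 | Payoffs |
|---|---|
| Stay out | $(0,0)$ |
| Defend the weak point | $(1,1)$ |
| Raid the weak point | $(2,-2)$ |
| Defend or raid the other site | $(-3,0)$ |

Conditional disclosure supports $(1,1)$: country 2 reveals the site only if country 1 has committed to defend it. In every enforceable policy, however, the weak point is defended with probability zero. With probability at least $1/2$, both countries do strictly worse than $(1,1)$.

**Example 2 (A joint project).** Each of two countries has a weak point $t_i\in\{0,1\}$, uniform and independent. Each chooses a bit $b_i$, and may also raid one of the other's sites. Both receive $1$ if $b_1\oplus b_2=t_1t_2$. A raid on a weak point gains the raider $3$ and costs the victim $4$. A raid on the other site costs the raider $4$.

Welfare is maximized by the policy with no raids, $b_1$ uniform, and $b_2=b_1\oplus t_1t_2$. This policy is enforceable with no disclosure at all. Computationally unbounded players cannot attain it with public programs.

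## 4 Program Games with Public Code

### 4.1 Setup

A *program* $p_i$ consists of code and data. The code specifies a time limit, written in binary, and two deterministic routines, a *claim* and a *response*. The game proceeds as follows.

1. Player $i$ learns $t_i$. She chooses a program $p_i$, a report $r_i\in R_i(t_i)$, and a memory string $w_i$. Her claim must accept $(p_i,r_i,w_i)$ within the time limit.
2. All programs are published simultaneously. Reports and memories stay private.
3. Player $i$'s action is the output of her response on $(p_1,\dots,p_n,r_i,w_i)$. A fixed default is played if the response returns no action within the time limit.

The claim is ordinary verifiable disclosure: it describes a set containing the player's true private state. A player may make a trivial claim, and may place random bits in her memory. There is no mediator, private channel, or shared randomness.

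Strategies are indexed by a security parameter $\lambda$. A strategy is *efficient* if each type samples an admissible triple $(p_i,r_i,w_i)$ using a circuit of size polynomial in $\lambda$, and its time limits are polynomial in $\lambda$.

An efficient profile is an *$\epsilon$-equilibrium* if, for every player, type, and efficient deviation, the $\limsup$ of the interim gain as $\lambda\to\infty$ is at most $\epsilon$. A policy $\mu$ is **attainable** if, for every $\epsilon>0$, some efficient $\epsilon$-equilibrium induces policies whose distance from $\mu$ has $\limsup$ at most $\epsilon$.

### 4.2 Folk theorem

**Assumption 1.** The following primitives exist and are subexponentially secure. That is, for some $c\in(0,1)$ and all large security parameters $\kappa$, circuits of size $2^{\kappa^c}$ have distinguishing advantage at most $2^{-\kappa^c}$ on instances of size polynomial in $\kappa$.

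1. *Indistinguishability obfuscation* (Jain, Lin, and Sahai 2021). An obfuscated circuit always computes the same function as the original. Obfuscations of equivalent circuits of equal size are indistinguishable.
2. *Puncturable pseudorandom functions* (see Sahai and Waters 2014). A key $K$ can be punctured at any $y$. The punctured key evaluates $F_K$ everywhere else, and $F_K(y)$ remains indistinguishable from uniform given that key.
3. *Noninteractive witness-indistinguishable proofs for NP*, with no setup and with perfect completeness and soundness (Groth, Ostrovsky, and Sahai 2012). Proofs of one statement made from two different witnesses are indistinguishable.
4. *Decisional Diffie–Hellman (DDH) groups.* These have prime order, a generator $g$, and efficient operations and membership tests. For uniform $g_1,z$ and uniform nonzero $\delta$, the triples $(g_1,g^z,g_1^z)$ and $(g_1,g^z,g_1^zg^\delta)$ are indistinguishable.

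**Theorem 1.** *Under Assumption 1, every enforceable policy is attainable.*

**Theorem 2.** *Every attainable policy is enforceable. Moreover, the approximating $\epsilon$-enforceable schemes can be chosen with a number of signals bounded by a function of $\epsilon$ and $G$ alone.*

Under Assumption 1, then, the attainable and enforceable policies coincide. Appendices B and C give the proofs.

*Proof sketch.* For Theorem 1, each player publishes a signal, together with messages from Theorem 3 that hide her type. If everyone's code agrees, the programs decode a sample from $\nu^s$. If one player's code differs, the others decode a punishment. We must show that the deviator can predict nothing about this punishment beyond what the signals reveal. For a vertex of the no-signaling polytope, this follows from extremality. A secret key shared by the punishers hides which vertex they use.

For Theorem 2, take as player $i$'s signal an efficiently computable statistic of her program that is nearly the most informative one about her type. The other players' actions are also efficiently computable from her program. So, given the signal, they carry almost no further information about her type. This is approximate no-signaling, which we round to an exact scheme. $\square$

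Three special cases help to interpret the result.

- With complete information, the enforceable policies are those giving everyone at least their correlated minimax payoff.
- With one signal per player, the conditions form a linear program in $\nu$ and $\tau$.
- With verifiable types and full disclosure, every policy is the outcome of a scheme and (IC) is automatic. But (IR) must then hold against a fully informed deviator.

## 5 Implementation of No-Signaling Policies via Obfuscated Shuffles

**Theorem 3.** *Suppose Assumption 1 holds. Fix $n\ge1$, finite sets $T_i,A_i$, and a no-signaling policy $\nu$ with rational probabilities. There are algorithms, running in time polynomial in $\lambda$, by which party $i$ computes a message $m_i$ from her input $t_i$ and coins $w_i$, and then an output $a_i$ from $(m_1,\dots,m_n,t_i,w_i)$, such that:*

*(a) Correctness. Fix $t$, and fix the coins of all but one party arbitrarily. If the remaining party's coins are uniform, the law of $a$ is within $2^{-\lambda}$ of $\nu(t)$.*

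*(b) Hiding. For each $i$ and any $t_i,t_i'$, polynomial-size circuits have advantage $O(2^{-\lambda})$ in distinguishing the messages generated with uniform coins from $t_i$ and from $t_i'$.*

We first describe a protocol in which the parties speak in order. It passes along a table, as in the one-pass protocols of Halevi, Lindell, and Pinkas (2011), and shuffles encrypted action profiles, as in Dodis, Halevi, and Rabin (2000). The main point is that no-signaling makes each shuffle hide its author's input, even from someone holding all the earlier decryption keys. We then collapse the protocol to one round by obfuscating each party's step. This last technique follows Canetti et al. (2015) and the two-party construction of Dodis et al. (2016).

**Encryption.** We use the lossy ElGamal scheme (see Peikert, Vaikuntanathan, and Waters 2008). Identify actions with small integers. For a public key $pk=(g_1,g_2,g_3)$, let
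$$\mathrm{Enc}_{pk}(a;\xi,\zeta)=\big(g^\xi g_1^\zeta,\ g^a g_2^\xi g_3^\zeta\big).$$
For *every* key, multiplying an encryption of $a$ by a random encryption of $0$ gives a fresh random encryption of $a$. We call this rerandomization.

Under an *injective* key $(g_1,g^z,g_1^z)$, a ciphertext $(X,Y)$ is decrypted using $YX^{-z}=g^a$. Under a *lossy* key $(g_1,g^z,g_1^zg^\delta)$ with $\delta\ne0$, we have $YX^{-z}=g^{a+\delta\zeta}$. A fresh ciphertext is then uniform, whatever $a$ is.

**Tables.** Let $N$ be a common denominator of the probabilities in $\nu$. For $0\le k\le n$, a *$k$-table* $Z$ contains a list $Z[h]$ for each $h=(t_{>k},a_{>k})$. This list has
$$N\sum_{a_{\le k}}\nu(a|t)$$
rows, a number that does not depend on $t_{\le k}$. Each row consists of $k$ ciphertexts. There is a unique $0$-table $Z_0$, whose rows are empty. An $n$-table is a single list of $N$ rows.

Given keys $pk_1,\dots,pk_k$, a table *represents* $t_{\le k}$ if the rows of each $Z[h]$ can be labeled by profiles $a_{\le k}$ so that:

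- entry $l$ of a row is an encryption under $pk_l$ of coordinate $l$ of its label;
- each label $a_{\le k}$ occurs exactly $N\nu(a_{\le k},a_{>k}\,|\,t_{\le k},t_{>k})$ times.

The operation $\mathrm{Mix}_k(Z,t_k;\omega)$ turns a $(k-1)$-table into a $k$-table. For each $h=(t_{>k},a_{>k})$, it does the following independently.

1. For each $a_k$, take the rows of $Z[(t_k,a_k),h]$, and append to each a fresh encryption of $a_k$ under $pk_k$.
2. Rerandomize the first $k-1$ entries of all these rows.
3. Put them into one list, in uniformly random order.

Here $\omega$ denotes the exponents and permutations used.

**Lemma 4.** *Suppose $Z$ represents $t_{<k}$.*

*(i) For every $t_k$ and $\omega$, the table $\mathrm{Mix}_k(Z,t_k;\omega)$ represents $t_{\le k}$.*

*(ii) If $pk_k$ is lossy and $\omega$ is uniform, the law of $\mathrm{Mix}_k(Z,t_k;\omega)$ does not depend on $t_k$.*

*Proof.* Extend each row's label by the appended $a_k$. The new label $a_{\le k}$ occurs $N\nu(a|t)$ times in the list for $h$, which proves (i).

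For (ii), the last column is uniform and independent of the rest. The other columns are fresh encryptions, in random order, of a multiset in which $a_{<k}$ occurs $N\sum_{a_k}\nu(a|t)$ times. By no-signaling, this count does not depend on $t_k$. $\square$

A malformed table could be used to trace rows through a shuffle. Each step therefore carries a proof that it was performed correctly. The witness consists of the input and the encryption coins, and does not include the secret key.

---

**Algorithm 1:** $\Phi_{k,t_k}(y;\rho)$

**Input:** a transcript $y=(y_1,\dots,y_{k-1})$ with $y_l=(pk_l,Z_l,\pi_l)$, and coins $\rho$.

1. If some $y_l$ is malformed or some proof $\pi_l$ is rejected, return $\bot$.
2. Generate a random injective key $pk_k$, with secret key $z_k$.
3. Draw $\omega$ and set $Z_k=\mathrm{Mix}_k(Z_{k-1},t_k;\omega)$.
4. Using the witness $(t_k,\omega)$, compute a witness-indistinguishable proof $\pi_k$ of the statement: "under $pk_1,\dots,pk_k$, there exist $t',\omega'$ with $Z_k=\mathrm{Mix}_k(Z_{k-1},t';\omega')$."
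5. Return $y_k=(pk_k,Z_k,\pi_k)$.

---

**Messages.** Party $k$ draws a pseudorandom function key $K_k$ and a uniform index $b_k\in\mathbb Z_N$. Her message is $m_k=(O_k,b_k)$, where $O_k$ is an obfuscation of the circuit
$$y\mapsto\Phi_{k,t_k}(y;F_{K_k}(y)).$$

**Outputs.** Everyone computes $y_k=O_k(y_1,\dots,y_{k-1})$ for $k=1,\dots,n$. Party $k$ recovers $z_k$ from $F_{K_k}(y_1,\dots,y_{k-1})$. She decrypts entry $k$ of row $\sum_lb_l \bmod N$ of $Z_n$, and outputs the result.

Appendix D sets the parameters and proves Theorem 3.

## 6 Discussion

With one simultaneous publication, cryptography gives players coordination without disclosure. It does not give them conditional disclosure. When cooperation requires one player's own action to depend on another's secret, as in Example 1, the information needed for that action becomes available to a deviator. The secure box of DiGiovanni and Clifton, or some further interaction after commitments are checked, thus provides something that better obfuscation cannot.

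The results have several limits. The game is fixed as $\lambda$ grows, and the degree of the polynomial running time grows with $n$, so the construction is not practical. We do not treat private channels among three or more players. Finally, the equilibria of Theorem 1 compare code syntactically. Theorem 2 applies to all efficient programs in our model, including simulation-based ones, but we leave open whether robust programs can attain every enforceable policy.

## Appendix A: Analysis of the Motivating Examples

**Example 1.** The payoff $(1,1)$ is interim individually rational. An uninformed country 1 earns at most $0$, and it can hold country 2 to $0$ by staying out.

Now take an $\epsilon$-enforceable scheme. Let $D$ and $Q$ be the probabilities that the weak point is defended and raided, respectively. By no-signaling, country 1's action is independent of $t_2$ given $s_2$. A deviator can therefore sample that action from $s_2$, and replace each defense by a raid on the same site. This gains $D$. The deviation is a mixture of maps $\alpha$, so (IR) gives $D\le\epsilon$.

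A punishment of country 2 does not depend on $t_2$, so it raids the weak point with probability at most $1/2$. Averaging (IR) over country 2's types gives $D-2Q\ge-1-\epsilon$, and hence $Q\le1/2+\epsilon$. Letting $\epsilon\to0$ proves the claim. By Theorem 2, it holds for every attainable policy.

**Example 2.** The stated policy is no-signaling, since each bit is marginally uniform. Punish by choosing a uniform bit and not raiding. A blind raid has expected value $-1/2$, so a deviator earns at most $1/2$. The scheme with one signal per player is therefore $0$-enforceable.

Now remove the polynomial bounds on strategies and time limits, and consider an $\epsilon$-equilibrium. Let
$$e_i=\mathbb E\min_{\theta\in\{0,1\}}\Pr(t_i=\theta\mid p_i)$$
be the error of the best guess of $t_i$ from $p_i$.

Country 1 can publish a type-independent program that chooses a uniform bit and raids its best guess of $t_2$. Its own weak point is then raided with probability at most $1/2$. Its ex ante payoff is at least
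$$\tfrac12+3(1-e_2)-4e_2-2=\tfrac32-7e_2.$$
Country 2 has the symmetric deviation. If outcomes approach the stated policy as $\epsilon\to0$, we must have $e_1,e_2\ge1/14-o(1)$.

Given $(p_1,p_2)$, each bit is a function of its owner's type and independent private randomness. Any two functions $b_1(t_1),b_2(t_2)$ violate $b_1\oplus b_2=t_1t_2$ at some type profile, since the four equations sum to $0=1$ modulo $2$. The conditional probability of failure is thus at least the product of the two smaller posteriors. By independence, the project fails with probability at least $e_1e_2\ge1/196-o(1)$. This contradicts convergence to the stated policy. $\square$

## Appendix B: Proof of Theorem 1

We use Theorem 3 and the following result of Boneh and Zhandry (2014), whose hypotheses follow from Assumption 1. Any fixed number of parties can each publish one string, simultaneously and without setup, and derive a common key from these strings and their own coins. Given the strings, this key is computationally indistinguishable from a uniform one.

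Take an $\epsilon$-enforceable scheme. Perturb it so that:

- each $\sigma_i$ has dyadic probabilities and unchanged supports;
- each $\nu^s$ is rational;
- each punishment is a mixture, with dyadic weights, of vertices of the no-signaling polytope for the players $-j$.

A small enough perturbation is $2\epsilon$-enforceable and moves the outcome by at most $\epsilon$. Let $\mu$ be its outcome. It suffices to construct an efficient $2\epsilon$-equilibrium whose outcomes converge to $\mu$.

**The programs.** Use independent copies of the following protocols:

- Theorem 3 for each $\nu^s$;
- Theorem 3 for each $j$ and each vertex $v$ of the polytope for $-j$;
- a key exchange among $-j$, for each $j$.

The number of copies does not depend on $\lambda$.

Player $i$ reports $r_i=t_i$ and draws $s_i\sim\sigma_i(\cdot|r_i)$. Her data consist of $s_i$ and her messages in all the copies that involve her, with input $r_i$. Her memory consists of the coins for these messages.

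All players use the same code. Its claim checks that $\sigma_i(s_i|r_i)>0$, and that the messages are exactly those generated from $r_i$ and $w_i$. Its response compares each other player's code with its own, and acts as follows.

- If all codes agree, it plays its output from the copy for $\nu^s$.
- If only $j$'s code differs, it uses the key shared by $-j$ to select a vertex $v$, with the weights of $\tau_j^{s_{-j}}$. It plays its output from the copy for $(j,v)$.
- Otherwise, it plays the default.

The response reads only a prefix of each code, and the data of players whose code agrees. A polynomial time limit therefore suffices against all opponents. By Theorem 3(a), the outcomes converge to $\mu$.

**Deviations.** Fix $j$, $t_j$, and an efficient deviation. For each $\lambda$, fix the deviator's coins at their best value. Pass to a subsequence on which the gain converges to its $\limsup$, and on which the deviator either always or never uses the common code.

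*Case 1: the deviator uses the common code.* The claim forces its data to come from a report $r\in R_j(t_j)$, a signal with $\sigma_j(s_j|r)>0$, and some fixed coins. The other players' coins are uniform. By Theorem 3(a), given $s$ and $t_{-j}$, the action profile has law within $2^{-\lambda}$ of $\nu^s(r,t_{-j})$. By (IC), the limiting gain is at most $2\epsilon$.

*Case 2: the deviator uses other code.* Its action $a_j$ is computed from $p_{-j}$ by a polynomial-size circuit. Fix $s_{-j}$. For every $t_{-j}$, consider the experiment in which the others' data contain these signals and messages generated from $t_{-j}$. Let $a^v$ be their output profile in the copy for $(j,v)$.

The values $a^v$ do not use the coins of the key exchange. So replacing the shared key by an independent uniform key changes the law of $(a_j,a_{-j})$ by $o(1)$. We may therefore treat the selected vertex as independent of $a_j$ and of all the $a^v$.

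Pass to a further subsequence on which the finitely many laws of $(a_j,a^v)$ converge. Call their limits $P_v(a_j,a_{-j}|t_{-j})$. For $k\ne j$, the action $a_j$ and all coordinates of $a^v$ except $k$'s can be generated efficiently from $k$'s data, without $k$'s coins. Applying Theorem 3(b) to each of $k$'s finitely many messages shows that
$$\sum_{a_k}P_v(a_j,a_{-j}|t_{-j})\quad\text{does not depend on }t_k.$$
Hence the marginal $\beta(a_j)$ does not depend on $t_{-j}$, and by construction it does not depend on $v$. Whenever $\beta(a_j)>0$, the policy $P_v(a_j,\cdot\,|\,\cdot)/\beta(a_j)$ is no-signaling.

By Theorem 3(a), these policies average to $v$ with weights $\beta$. Since $v$ is a vertex, each of them equals $v$. (This is the monogamy argument for extremal correlations; see Barrett et al. 2005.) Averaging over $v$, the limiting law of the action profile is
$$\beta(a_j)\,\tau_j^{s_{-j}}(a_{-j}|t_{-j}),$$
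where $\beta$ may depend on $s_{-j}$ but not on $t_{-j}$. The deviator's limiting payoff is thus an average of left-hand sides of (IR). The limiting gain is again at most $2\epsilon$. $\square$

## Appendix C: Proof of Theorem 2

Let $\mu$ be attainable. Fix $\gamma>0$ with $\gamma(|T_i|+1)\le1/2$ for all $i$, and take an efficient $\gamma$-equilibrium whose outcomes are asymptotically within $\gamma$ of $\mu$. The letter $C$ denotes constants that depend only on $G$. We will choose $\eta>0$ depending only on $\gamma$ and $G$.

All limits in $\lambda$ are taken along one fixed nonprincipal ultrafilter. Such limits exist for bounded sequences, commute with continuous functions, and are at most the $\limsup$.

**Step 1: Signals.** Fix $i$. Let $\theta$ be uniform on $T_i$, and let $p_i$ be drawn from the equilibrium strategy of type $\theta$. A *statistic* is a sequence of polynomial-size circuits $f$ mapping programs to a fixed finite set. Define
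$$J(f)=\lim I(\theta;f(p_i))\le\ln|T_i|,$$
where $I$ is mutual information.

Choose a statistic with $J$ within $\eta/2$ of the supremum over all statistics. Partition $\Delta(T_i)$ into finitely many convex cells, on each of which entropy varies by at most $\eta/2$. Merge values of the statistic whose limiting posteriors on $\theta$ lie in the same cell. Merge values of limiting probability zero into any other value. This gives a statistic $f_i$ within $\eta$ of the supremum, whose range $S_i$ has size bounded in terms of $\eta$ and $|T_i|$.

Write $s_i=f_i(p_i)$. For every polynomial-size randomized circuit sequence $D$ with a fixed finite range,
$$\lim I(\theta;D(p_i)\mid s_i)\le\eta.\tag{1}$$
To see this, note that the coins of $D$ are independent of $(\theta,p_i)$. For each $\lambda$, some fixed value of the coins therefore gives at least as much conditional information. With those coins fixed, $(f_i,D)$ is a statistic, and the chain rule gives (1).

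Define
$$\sigma_i(s_i|t_i)=\lim\Pr(s_i|t_i),\qquad \bar\sigma_i(s_i)=\sum_{t_i}\sigma_i(s_i|t_i)>0,$$
and let $\bar\sigma$ and $\bar\sigma_{-i}$ denote the corresponding products. When $\sigma(s|t)>0$, let $\nu_0^s(t)$ be the limiting law of $a$ given $(s,t)$. The policy $\mu_0(t)=\sum_s\sigma(s|t)\nu_0^s(t)$ is within $\gamma$ of $\mu$.

**Step 2: Incentives.** Suppose $r\in R_j(t_j)$ and $\sigma_j(s_j|r)>0$. Type $t_j$ can run the sampler of type $r$ up to $\lambda$ times, stopping when $f_j(p_j)=s_j$ and otherwise keeping the last draw. This deviation is admissible because $R_j(r)\subseteq R_j(t_j)$, and it succeeds with limiting probability one. Thus $(\sigma,\nu_0)$ satisfies (IC) with slack $\gamma$.

Next define a *blank program* for $j$. Its claim always accepts, its data are empty, and its response evaluates on $p_{-j}$ a circuit stored in memory. Give it a polynomial time limit large enough to evaluate $\alpha\circ f_{-j}$ for every $\alpha:S_{-j}\to A_j$. The published program is then the same for every $t_j$ and $\alpha$.

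Let $\tau_{j,0}^{s_{-j}}(t_{-j})$ be the limiting law of $a_{-j}$ given $(s_{-j},t_{-j})$ when $j$ publishes the blank program. Since $j$ can store $\alpha\circ f_{-j}$ in memory, these punishments satisfy (IR) with slack $\gamma$.

**Step 3: Approximate no-signaling.** Fix $i$ and $t_{-i}$. Given $p_i$, let $D$ sample the other players' triples for $t_{-i}$, run their responses, and return $(s_{-i},a_{-i})$. This does not require $i$'s report or memory, so (1) applies.

Let $M_i^s(t)$ be the marginal of $\nu_0^s(t)$ on $a_{-i}$. Let $\bar M_i^s(t_{-i})$ be its average over $t_i$, with weights $\sigma_i(s_i|t_i)/\bar\sigma_i(s_i)$. By (1), Pinsker's inequality, and Jensen's inequality,
$$\sum_{t_i}\sum_s\sigma(s|t)\,\big\|M_i^s(t)-\bar M_i^s(t_{-i})\big\|\le|T_i|\sqrt{2\eta}.\tag{2}$$
Terms with $\sigma(s|t)=0$ are omitted. The same argument applies to $\tau_{j,0}$ for each $i\ne j$: now $D$ uses the blank program for $j$, and returns the signals and actions of the players other than $i$ and $j$.

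**Step 4: Exact no-signaling.** Let
$$T_i(s_i)=\{t_i:\sigma_i(s_i|t_i)\ge\gamma\bar\sigma_i(s_i)\},\qquad T(s)=\prod_iT_i(s_i).$$
These sets are nonempty. For $t\in T(s)$, we have $\sigma(s|t)\ge\gamma^n\bar\sigma(s)$.

Let $d(s)$ be the largest value of $\|M_i^s(t)-M_i^s(t')\|$ over all $i$ and all $t,t'\in T(s)$ that agree outside coordinate $i$. Summing (2) over $i$ and $t_{-i}$, and using the triangle inequality, gives
$$\sum_s\bar\sigma(s)d(s)\le C\gamma^{-n}\sqrt\eta.$$

Hoffman's (1952) bound states that the distance from a point to a fixed nonempty polyhedron is at most a constant times its largest constraint violation. There are finitely many product subsets of $T$. Hence there is a no-signaling policy $\nu^s$ on $T(s)$ with
$$e(s):=\max_{t\in T(s)}\|\nu^s(t)-\nu_0^s(t)\|\le Cd(s).$$
Extend it to $T$ by treating each type outside $T_i(s_i)$ as one fixed type inside it. This preserves no-signaling.

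In the same way, we obtain no-signaling punishments $\tau_j^{s_{-j}}$, with errors $e_j(s_{-j})$. Choose $\eta$ small enough that
$$\sum_s\bar\sigma(s)e(s)\le\gamma^2,\qquad\sum_{s_{-j}}\bar\sigma_{-j}(s_{-j})e_j(s_{-j})\le\gamma^2\quad\text{for all }j.\tag{3}$$

**Step 5: Removing rare signals.** Call $s_i$ *bad* if $\sum_{s_{-i}}\bar\sigma_{-i}(s_{-i})e(s)>\gamma$. By (3), the bad signals have total $\bar\sigma_i$-weight at most $\gamma$.

Retain a pair $(t_i,s_i)$ if $t_i\in T_i(s_i)$ and $s_i$ is not bad. Each type loses probability at most $\gamma(|T_i|+1)\le1/2$. Let $\sigma_i'(\cdot|t_i)$ be $\sigma_i(\cdot|t_i)$ conditioned on retention. Then $\sigma_i'\le2\sigma_i$ and $\|\sigma_i'(\cdot|t_i)-\sigma_i(\cdot|t_i)\|\le C\gamma$.

For every retained pair $(r,s_i)$ and every $t_{-i}$,
$$
\begin{aligned}
&\sum_{s_{-i}}\big\|\sigma'_{-i}(s_{-i}|t_{-i})\,\nu^s(r,t_{-i})-\sigma_{-i}(s_{-i}|t_{-i})\,\nu_0^s(r,t_{-i})\big\|\\
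&\qquad\le C\gamma+2^n\sum_{s_{-i}}\bar\sigma_{-i}(s_{-i})e(s)\le C\gamma.
\end{aligned}
$$
So each left-hand side of (IC) for $(\sigma',\nu)$ is within $C\gamma$ of its counterpart in Step 2. Averaging over $s_i$ shows that the new outcome is within $C\gamma$ of $\mu_0$. By the second bound in (3), the same estimate holds for the punishments, so each left-hand side of (IR) also changes by at most $C\gamma$.

The scheme $(\sigma',\nu,\tau)$ is therefore $C\gamma$-enforceable, with outcome within $C\gamma$ of $\mu$. Its number of signals is bounded in terms of $\gamma$ and $G$. Since $\gamma$ can be arbitrarily small, the theorem follows. $\square$

## Appendix D: Proof of Theorem 3

**Parameters.** Pad the outputs of each $\Phi_{k,t_k}$ to a fixed length, independent of $t_k$. Let $L_k$ be the bit length of $(y_1,\dots,y_{k-1})$, so $L_1=0$. Party $k$ uses security parameter
$$\kappa_k=\big\lceil(L_k+\lambda)^{1/c}\big\rceil$$
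for her group, proof, pseudorandom function, and obfuscation. The advantage of an efficient attack on any of them is then at most $\delta_k=2^{-L_k-\lambda}$.

The length of $y_k$ is polynomial in $\kappa_k$. Since $n$ is fixed, induction shows that all lengths and running times are polynomial in $\lambda$. Exponents, permutations, and $b_k$ are generated from bits so that every bit string gives valid values, and the total $\ell_1$ error from uniformity is at most $\delta_k$. All circuits obfuscated for party $k$ below are padded to one polynomial size.

**Correctness.** For all choices of coins, the obfuscations compute the intended functions, the proofs are accepted, and the keys are injective. The table $Z_0$ represents the empty profile. By Lemma 4(i), $Z_n$ represents $t$, so exactly $N\nu(a|t)$ of its rows decrypt to $a$.

The table does not depend on the indices $b_l$. If one party's coins are uniform, her index makes the selected row uniform up to error $2^{-\lambda}$, independently of the table. This proves (a).

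**Hiding on a single transcript.** Fix $k$ and two inputs $t,t'\in T_k$. We claim that, for *every* string $y$ of length $L_k$, the distributions $\Phi_{k,t}(y;\rho)$ and $\Phi_{k,t'}(y;\rho)$, with uniform $\rho$, can be distinguished with advantage only $O(\delta_k)$.

If line 1 rejects $y$, both are $\bot$. Otherwise, perfect soundness and induction with Lemma 4(i) show that $Z_{k-1}$ represents some $t_{<k}$. This holds however the earlier keys and tables were chosen. We now make three changes.

1. Replace $pk_k$ by a random lossy key. The table and proof are computed without the secret key, so DDH bounds the change in advantage by $O(\delta_k)$.
2. Replace $t$ by $t'$. By Lemma 4(ii), the law of $(pk_k,Z_k)$ is the same for both inputs, up to the sampling error. Couple the two experiments so that this pair agrees. They then differ only in the witness used to prove the same statement. Conditioning on the statement and both witnesses, witness indistinguishability bounds the change by $O(\delta_k)$.
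3. Restore the injective key, again by DDH.

This proves the claim.

**Hiding for the message.** Identify transcripts with integers in $\{0,\dots,2^{L_k}-1\}$. For $0\le\ell\le2^{L_k}$, define the circuit
$$C_\ell(y)=\begin{cases}\Phi_{k,t'}(y;F_K(y)),&y<\ell,\\ \Phi_{k,t}(y;F_K(y)),&y\ge\ell.\end{cases}$$
The first and last circuits are equivalent to the real circuits for $t$ and $t'$, respectively. To pass from an obfuscation of $C_\ell$ to one of $C_{\ell+1}$, make the following changes.

1. Puncture $K$ at $\ell$, and hardwire the output $\Phi_{k,t}(\ell;F_K(\ell))$. The function is unchanged, so security of the obfuscator applies.
2. Replace $F_K(\ell)$ by uniform coins, using security of the punctured key.
3. Replace the hardwired output by a sample of $\Phi_{k,t'}(\ell;\rho)$, using the claim.
4. Restore $F_K(\ell)$, and then remove the hardwiring and the puncture.

Each change costs $O(\delta_k)$, with a constant independent of $\ell$. The total advantage is $O(2^{L_k}\delta_k)=O(2^{-\lambda})$. The index $b_k$ is independent of the input and of $O_k$. This proves (b). $\square$
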